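# The complexity of optimal bandwidth selection for kernel density estimation

Claude

*Autonomous unpublished manuscript*

Bandwidth selectors whose guarantees do not depend on smoothness read all $N$ observations. We show that this is unnecessary, and determine how many must be read. Consider the Gaussian kernel estimate for an i.i.d. sample from an arbitrary square integrable density on the line. The task is to find, with probability at least $2/3$, a bandwidth whose mean integrated squared error is within a fixed factor $1+\epsilon$ of the best. If the sample is given in sorted order, time $O(\sqrt N\log^3N)$ suffices and $\Omega(\sqrt N)$ observations must be read. If it is unsorted, the complexity is $\Theta(N^{9/10})$. More generally, we treat a scalar bandwidth in any fixed dimension $d$, for square integrable density derivatives of any fixed order. We determine the whole trade-off between cost and approximation factor, up to constants for unsorted data and up to a factor $\log^3N$ for sorted data. On sorted data, an estimate whose integrated squared error is within $1+\epsilon$ of that of the best Gaussian kernel estimate can be evaluated at $M$ points in total time $O(\sqrt N\log^3N+M\log^{d+1}N)$. All bounds are for large $N$, and time is measured on a real RAM.

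## 1. INTRODUCTION

The accuracy of a kernel estimate is governed by its bandwidth, and choosing the bandwidth is usually the most expensive step. The standard selectors involve sums over all pairs of observations. Raykar and Duraiswami [2005] reduced the cost of the univariate Gaussian derivative sums from $O(NM)$ to $O(N+M)$ for $N$ sources and $M$ targets. Each step of the plug-in selector of [Sheather and Jones 1991] then takes linear time.

Linear time is the natural limit for evaluating a given selector to high precision. What a user needs, however, is a bandwidth with nearly minimal error. We study the cost of that task, over all algorithms, assuming only that the error is finite. The cost is sublinear, and it depends on how the data are stored. For the density itself we obtain the following orders. The upper bounds in the last column carry an extra factor $\log^3N$.

| Problem | Unsorted data | Sorted data |
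|---|---|---|
| $d=1$, factor $1+\epsilon$ | $N^{9/10}$ | $N^{1/2}$ |
| $d=1$, factor $\alpha\in[1+\epsilon,N^{4/5}]$ | $N^{9/10}\alpha^{-7/4}+N^{1/2}\alpha^{-5/8}$ | $N^{1/2}\alpha^{-5/8}$ |
| fixed $d$, factor $1+\epsilon$ | $N^{1/2+2/(d+4)}$ | $N^{1/2}$ |

The constants do not depend on the density, which may be unbounded, discontinuous, heavy tailed and of unknown scale. The algorithms are given no range of candidate bandwidths.

The method has three ingredients. The closest pair among $O(\sqrt N)$ points confines the search to $O(\log N)$ scales. The growth of the bias from one scale to the next is nearly a sum of squares of local combinations of histogram counts. On sorted data these counts are available by binary search, and importance sampling estimates the sum from about $\sqrt N$ of its terms.

§ 2 defines the estimates and their error. § 3 reviews bandwidth selection and states the theorems. The algorithm is developed in § 4 and the lower bounds are proved in § 5. § 6 treats evaluation of the estimate, and § 7 concludes.

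## 2. KERNEL DENSITY AND DENSITY DERIVATIVE ESTIMATION

Fix integers $d\ge1$ and $r\ge0$, and put $D=d+2r$. The case $r=0$ is density estimation. We write $\nabla^r$ for the array of all $d^r$ partial derivatives of order $r$, and $\|\cdot\|$ for the $L_2$ or $\ell_2$ norm.

Let $\mathcal F$ be the class of all densities $p$ on $\mathbf R^d$ such that $p$ and its weak derivative $\nabla^rp$ are square integrable. Let $x_1,\dots,x_N$ be i.i.d. from $p\in\mathcal F$, and let $K_h$ be the centered normal density with covariance $h^2I$. The kernel estimate of $\nabla^rp$ is

$$\widehat p_h^{(r)}(x)=\frac1N\sum_{i=1}^N\nabla^rK_h(x-x_i).$$

### 2.1 Computational complexity

Direct evaluation at $M$ points takes $O(NM)$ operations. At fixed precision, series expansions give $O(N+M)$ for the density [Greengard and Strain 1991] and for its univariate derivatives [Raykar and Duraiswami 2005]. For suitable kernels, updating formulas give linear time on sorted data [Langrené and Warin 2019]. Binning [Silverman 1982] also begins with a pass through the sample. Its accuracy for smooth densities is analyzed in [Hall and Wand 1996].

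### 2.2 Performance

Let $\mathrm{ISE}(h)=\|\widehat p^{(r)}_h-\nabla^rp\|^2$ and $\mathrm{MISE}(h)=\mathbb E\,\mathrm{ISE}(h)$. Let $\varphi$ be the Fourier transform of $p$, and define

$$d\nu=(2\pi)^{-d}|t|^{2r}|\varphi(t)|^2dt,\qquad R=\nu(\mathbf R^d),\qquad \kappa(t)=e^{-|t|^2/2}.$$

For a real number $n\ge1$, which plays the role of a sample size, put

$$B(h)=\int(1-\kappa(ht))^2d\nu,\qquad V_n(h)=\frac{\|\nabla^rK_1\|^2}{nh^D},\qquad A_n=B+V_n,\qquad A_n^*=\inf_{h>0}A_n(h).$$

Here $B$ is the exact integrated squared bias. The letters $c,C$ denote positive constants. They may depend on $d$, $r$ and the accuracy parameters already fixed. Except in § 5.3, they never depend on $p$, $N$ or the approximation factor.

**Lemma 2.1.** *With constants depending only on $d$ and $r$:*

1. *$B$ increases to $R$, $\ B(\lambda h)\le\lambda^4B(h)$ for $\lambda\ge1$, and $B(h)\asymp\int\min(|ht|^4,1)\,d\nu$.*
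2. *$A_n^*\ge cRn^{-4/(D+4)}$ and $\|p\|^2\le2R^{d/D}$.*
3. *$(1-CN^{-D/(D+4)})A_N(h)\le\mathrm{MISE}(h)\le A_N(h)$ for all $h$.*

*Proof.* Part 1 holds because $1-e^{-y}$ is increasing, concave and comparable to $\min(y,1)$.

For part 2 we split frequencies as in [Nash 1958]. Since $|\varphi|\le1$, the ball $|t|\le R^{1/D}$ has $\nu$-mass at most $\pi^{-d}R\le R/2$. With $z=Rh^D$ this gives $B(h)\ge cR\min(1,z^{4/D})$, while $V_n(h)=cR/(nz)$. Use the first bound if $z\ge n^{-D/(D+4)}$ and the second otherwise. Splitting $(2\pi)^{-d}\int|\varphi|^2$ at the same radius bounds $\|p\|^2$.

Finally, Plancherel's theorem gives $A_N(h)-\mathrm{MISE}(h)=N^{-1}\int\kappa(ht)^2d\nu\in[0,R/N]$. So part 3 follows from part 2. □

## 3. OPTIMAL BANDWIDTH SELECTION

### 3.1 Review of earlier methods

*Least squares cross-validation* is asymptotically optimal for every bounded density with bounded marginals [Stone 1984]. *Penalized methods* satisfy finite-sample oracle inequalities, with remainders that depend on a bound for the density [Lerasle et al. 2016; Lacour et al. 2017]. These methods use every observation.

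*Subsampling methods* select a bandwidth for a smaller sample and rescale it [Marron 1987; Hall and Robinson 2009; Barreiro-Ures et al. 2021]. The rescaling rests on the law $h\sim cN^{-1/5}$ for smooth densities, which fails on $\mathcal F$. Wang and Lindsay [2015] estimate the risk at a fictional sample size by a U-statistic, a device that we also use.

*Sampling methods for kernel sums* approximate the sum of a Gaussian kernel matrix to relative error $\eta$ from $\Theta(\sqrt N/\eta^2)$ points [Backurs et al. 2021; Shah et al. 2025]. A cross-validation score is a difference of such sums. For a smooth univariate density they must be resolved to $\eta\approx N^{-4/5}$, where these bounds give no saving.

The closest *lower bounds* that we know are those of [Hall and Marron 1991], which limit the accuracy of selectors that use the full sample.

### 3.2 Model and main results

A *dyadic cube* is a set $u(k+[0,1)^d)$ with $k\in\mathbf Z^d$ and $u\in2^{\mathbf Z}$. The sample is stored in an array. In the *unsorted* model its entries are $x_1,\dots,x_N$. In the *sorted* model they are in increasing order if $d=1$, and in Z-order (quadtree order, one orthant after another) if $d>1$. Each dyadic cube is an interval of this order, so two binary searches count its points. The cost of sorting is not charged.

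Time is measured on a real RAM. Arithmetic, floor, exp, log and drawing a uniform random number have unit cost. So does finding the smallest dyadic cube that contains two points, as is usual for quadtrees [Har-Peled 2011]. The lower bounds count only array reads, which may be adaptive. All costs are worst case.

Call $h$ *$\alpha$-good* if $\mathrm{MISE}(h)\le\alpha\inf_{h'}\mathrm{MISE}(h')$, where MISE refers to all $N$ observations. An *$\alpha$-selector* is a randomized algorithm whose output is $\alpha$-good with probability at least $1-\delta$, for every $p\in\mathcal F$. Put

$$n_\alpha=N\alpha^{-(D+4)/4},\qquad w_\alpha=\alpha^{-1/D}N^{-1/(D+4)},\qquad\gamma=1-\frac d{2D+8}.$$

**Theorem 3.1.** *Fix $d$, $r$, $\epsilon\in(0,1)$ and $\delta\in(0,1/3]$. Let $N\ge N_0$ and $1+\epsilon\le\alpha\le N^{4/(D+4)}$.*

*(a) On sorted data there is an $\alpha$-selector running in time $O(\sqrt{n_\alpha}\log^3N)$. Every $\alpha$-selector reads $\Omega(\sqrt{n_\alpha})$ entries.*

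*(b) On unsorted data there is an $\alpha$-selector running in time $O(\sqrt{n_\alpha}+n_\alpha w_\alpha^{d/2})$. Every $\alpha$-selector reads $\Omega(\sqrt{n_\alpha}+n_\alpha w_\alpha^{d/2})$ entries.*

*The implied constants and $N_0$ depend only on $d,r,\epsilon,\delta$.*

For fixed $\alpha$ the two orders are $N^{1/2}$ and $N^\gamma$. At the top of the range of $\alpha$ a bounded number of reads suffices. The exponent $\gamma$ also governs the classical asymptotics, in which the density is held fixed.

**Theorem 3.2.** *Consider selectors on unsorted data that read at most $m_N$ entries. There is a sequence of them with $\mathrm{MISE}(\widehat h)/\inf_h\mathrm{MISE}(h)\to1$ in probability for every fixed $p\in\mathcal F$ if and only if $m_N/N^\gamma\to\infty$.*

**Theorem 3.3.** *Fix $d,r,\epsilon,\delta$ as above and let $N\ge N_0$. On sorted data, after $O(\sqrt N\log^3N)$ time, one can evaluate an estimate $\widetilde p^{(r)}$ at any point in time $O(\log^{d+1}N)$. For every $p\in\mathcal F$, with probability at least $1-\delta$,*

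$$\|\widetilde p^{(r)}-\nabla^rp\|^2\le(1+\epsilon)\inf_{h>0}\mathrm{ISE}(h).$$

## 4. FAST BANDWIDTH SELECTION

The algorithm has parameters $n\in[1,N]$ and $\Lambda\ge1$, with $\sqrt{n\Lambda}=O(N^\gamma)$, and an accuracy $\eta\in(0,1/10]$. It finds a starting scale $g$ and approximately minimizes $A_n$ on $[g,\bar g]$, where $\bar g=\Lambda^{1/d}g$. The parameters are chosen in § 4.7.

### 4.1 Space subdivision

For dyadic $u$, let $\mu_k$ be the probability of the cube $u(k+[0,1)^d)$. Let $P(u)=\sum_k\mu_k^2$ be the probability that two observations share a cube. By the Cauchy–Schwarz inequality,

$$P(u)\le P(2u)\le2^dP(u),\qquad P(u)\le\|p\|^2u^d,\qquad\lim_{u\to\infty}P(u)\ge2^{-d}.\tag{1}$$

**Lemma 4.1.** *There is $c_*=c_*(d,r)\in(0,2^{-d})$ such that, for dyadic $g$, $P(g)\le c_*/n$ implies $A_n^*=\inf_{h\ge g}A_n(h)$.*

*Proof.* We have $1-(1-\kappa)^2\le2\kappa$ and $|t|^{2r}\kappa(t)\le C\kappa(t/2)$. Hence, for $h\le g$,

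$$R-B(h)\le Ch^{-2r}\,\mathbb EK_{h/2}(x_1-x_2)\le Ch^{-D}\,\mathbb Ee^{-2|x_1-x_2|^2/g^2}\le Ch^{-D}P(g).$$

The last step sums over the offset $l$ between the cubes of $x_1$ and $x_2$, using $\sum_k\mu_k\mu_{k+l}\le P(g)$. For small $c_*$ the right side is at most $V_n(h)$. Then $A_n(h)\ge R=\lim_{h'\to\infty}A_n(h')$ for all $h\le g$. □

A *filter* is a finitely supported sequence $a=(a_k)_{k\in\mathbf Z^d}$ with values in a Euclidean space. We shall estimate $T=\|a*\mu\|^2$. Let $\widehat\mu$ be the cube frequencies of $m\ge2$ independent observations, and put

$$U=\frac{m\|a*\widehat\mu\|^2-\|a\|^2}{m-1}.\tag{2}$$

For the identity filter this is the collision statistic of [Goldreich and Ron 2000].

**Lemma 4.2.** *$\mathbb EU=T$ and $\operatorname{Var}U\le C_a\big(T\sqrt{P(u)}/m+P(u)/m^2\big)$. In particular, if $\sqrt{P(u)}/m\le\zeta/n$ with $\zeta\le1$, then*

$$\mathbb E|U-T|\le C_a\sqrt\zeta\,(T+1/n).\tag{3}$$

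*Proof.* $U$ is the U-statistic of the cube indices with kernel $H(k,l)=\sum_i\langle a_{i-k},a_{i-l}\rangle$. Its mean is $T$, and Hoeffding's variance formula gives

$$\operatorname{Var}U\le\frac4m\sum_k\mu_k(H\mu)_k^2+\frac4{m^2}\sum_{k,l}\mu_k\mu_lH(k,l)^2.$$

In the first sum use $\max_k\mu_k\le\sqrt{P(u)}$ and $\|H\mu\|^2\le\|a\|_1^2T$. In the second, $H(k,l)$ is a finitely supported function of $k-l$, so the sum is at most $C_aP(u)$. □

By hashing, (2) can be computed in expected time $O(m)$, however widely the data are spread. For example, send cube $k$ to bucket $\lfloor m\operatorname{frac}\langle\xi,k\rangle\rfloor$, with $\xi$ uniform on $[0,1]^d$. Two distinct cubes then collide with probability at most $2/m$.

### 4.2 Choosing the starting scale

Read $n_0=\lceil C_0\sqrt n\,\rceil$ entries at distinct uniformly random positions, where $C_0>2^d$. Call them the *pilot*. In both models, the pilot and the remaining points are distributed as two independent i.i.d. samples, up to ordering. Let $g$ be the largest dyadic side at which all pilot points lie in different cubes.

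**Lemma 4.3.** *For a suitable $C_0=C_0(d,r,\delta)$, with probability at least $1-\delta/2$,*

$$P(g)\le c_*/n\qquad\text{and}\qquad Rg^D\ge c\,n^{-D/d},\tag{4}$$

*where $c=c(d,r,\delta)$. The scale $g$ can be found in expected time $O(n_0)$.*

*Proof.* Let $u_1$ be the smallest dyadic side with $P(u_1)>c_*/n$. Let $u_2$ be the largest with $n_0^2P(u_2)\le\delta/2$. Both exist by (1).

Apply Lemma 4.2 to the identity filter. By Chebyshev's inequality, for large $C_0$ two pilot points share a cube of side $u_1$ with probability at least $1-\delta/4$. By the union bound, no two share a cube of side $u_2$ with probability at least $1-\delta/4$. On both events $u_2\le g<u_1$, so

$$2^{-d-1}\delta/n_0^2\le P(g)\le c_*/n.$$

Also $P(g)\le2(Rg^D)^{d/D}$, by (1) and Lemma 2.1. This proves (4).

To find $g$ we use the incremental closest-pair method of [Golin et al. 1995]. Treat the first $2^d+1$ points directly. Insert the others in random order into a hash table of cubes at the current scale. When two points share a cube, reduce the scale until they separate, and rebuild the table. Among $i$ points there are at most two whose removal changes the scale. So step $i$ incurs the rebuilding cost $O(i)$ with probability at most $2/i$. □

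From now on we condition on a pilot that satisfies (4).

### 4.3 Expressing the bias through cube probabilities

Choose an integer $q\ge1$ with $2^{D/q}\le1+\eta$, and put $\lambda=2^{1/q}$. Define

$$I(h)=B(\lambda h)-B(h),\qquad\omega(t)=\min(|t|^4,|t|^{-1/2}),\qquad W(h)=\int\omega(ht)\,d\nu.$$

The next lemma approximates $I(h)$ by a sum of squares. Its error is measured by $W$, which is summable over scales even when $p$ has no further smoothness.

**Lemma 4.4.** *For every $\tau\in(0,1]$ there is a filter $a$, depending only on $\tau,q,d,r$, such that for every $p\in\mathcal F$, every dyadic $u$ and $h=u/\tau$,*

$$\big|\,u^{-D}\|a*\mu\|^2-I(h)\big|\le C\sqrt\tau\,W(h).$$

*Also $I(h)\le CW(h)\le C'B(h)$. The constants depend only on $d$ and $r$.*

*Proof.* All terms scale in the same way, so take $u=1$ and $h=1/\tau$. Write $I(h)=\int e(t/\tau)\,d\nu$, where

$$e(t)=(1-\kappa(\lambda t))^2-(1-\kappa(t))^2.$$

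We have $0\le e(t)\le\min(4|t|^4,2\kappa(t))\le C\omega(t)$. With Lemma 2.1 this gives the last assertion.

*The filter.* Let $\mathbb T=[-\pi,\pi]^d$ and

$$S(t)=\prod_i\Big|\frac{\sin(t_i/2)}{t_i/2}\Big|,\qquad\ell(t)=\Big(\sum_i4\sin^2(t_i/2)\Big)^{1/2}.$$

On $\mathbb T$ we have $S\ge(2/\pi)^d$. The function $|t|^r\sqrt{e(t/\tau)}\big/\big(\ell(t)^{r+2}S(t)\big)$ has a limit at $0$ and is even in each coordinate. Its periodic extension from $\mathbb T$ is therefore continuous. Take a Fejér mean $F\ge0$ within $\tau$ of it uniformly.

Let $a$ be the array of all $(r+2)$-fold forward differences of the coefficient sequence of $F$. Its Fourier series satisfies $|\widehat a|=\ell^{r+2}F$. Thus, on $\mathbb T$,

$$\Big|\,|\widehat a(t)|S(t)-|t|^r\sqrt{e(t/\tau)}\Big|\le\tau|t|^{r+2},\qquad|t|\,|\widehat a(t)|\le C\tau.\tag{5}$$

The second bound follows from the first because $|t|\sqrt{e(t)}$ is bounded.

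*The main term.* Let $\Phi$ be the product of $\varphi$ and the conjugate Fourier transform of the indicator of $[0,1)^d$. Then $|\Phi|=|\varphi|S$ is integrable. By Plancherel's theorem, the $\mu_k$ are the Fourier coefficients of the periodization of $\Phi$. Hence

$$\|a*\mu\|^2=(2\pi)^{-d}\int_{\mathbb T}|\widehat a(t)|^2\Big|\sum_{l\in\mathbf Z^d}\Phi(t+2\pi l)\Big|^2dt.\tag{6}$$

Let $Z_0$ be this expression with only the term $l=0$ retained. By (5) and the triangle inequality in $L_2$,

$$\big(\sqrt{Z_0}-\sqrt{I(h)}\big)^2\le\int_{\mathbb T}\tau^2|t|^4d\nu+\int_{\mathbb T^c}e(t/\tau)\,d\nu\le C\tau W(h),$$

since each integrand is at most $C\tau\,\omega(t/\tau)$ on its domain.

*The aliased terms.* For $t\in\mathbb T$ and $l\ne0$,

$$S(t+2\pi l)^2\le|t|^2\prod_i\max(1,|l_i|)^{-2},\qquad|t+2\pi l|\le C\prod_i\max(1,|l_i|).$$

So $\sum_{l\ne0}S(t+2\pi l)^2|t+2\pi l|^{1/2}\le C|t|^2$. By the Cauchy–Schwarz inequality,

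$$\Big|\sum_{l\ne0}\Phi(t+2\pi l)\Big|^2\le C|t|^2\sum_{l\ne0}\frac{|\varphi(t+2\pi l)|^2}{|t+2\pi l|^{1/2}}.$$

By (5), the expression (6) with only the terms $l\ne0$ is therefore at most

$$C\tau^2\int_{\mathbb T^c}|t|^{-1/2}d\nu\le C\tau^{3/2}W(h).$$

Together, $\big|\,\|a*\mu\|-\sqrt{I(h)}\big|\le C\sqrt{\tau W(h)}$. Since $I\le CW$, the lemma follows. □

Let $h_j=\lambda^jg$ for $0\le j\le J$, where $J$ is the largest index with $h_J\le\bar g$. Then $J=O(\log N)$. Fix $\tau_0\in(0,1]$, and let $u_j$ be the dyadic number in $(\tau_0h_j/2,\tau_0h_j]$. The ratio $u_j/h_j$ takes at most $q$ values, so $q$ fixed filters serve all scales.

Let $Z_j$ be the approximation to $I(h_j)$ given by Lemma 4.4. Summing two geometric series gives $\sum_{i\ge1}\omega(\lambda^{-i}t)\le Cq\min(|t|^4,1)$. Hence, for $\tau_0$ small enough,

$$\sum_{l<j}|Z_l-I(h_l)|\le Cq\sqrt{\tau_0}\,B(h_j)\le\eta B(h_j)\qquad(0\le j\le J).\tag{7}$$

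By (1), (4) and Lemma 4.4 we also have

$$P(u_j)\le\lambda^{jd}/n\le\Lambda/n,\qquad Z_j+u_j^{-D}/n\le CA_n(h_j).\tag{8}$$

In each model we now construct estimates $\widehat Z_j$ such that

$$\sum_{j<J}\frac{\mathbb E|\widehat Z_j-Z_j|}{A_n(h_j)}\le\frac{\eta\delta}4.\tag{9}$$

### 4.4 Unsorted data

Let $\widehat Z_j=u_j^{-D}U$, where $U$ is computed at side $u_j$ from the first

$$m_j=\big\lceil L_1\sqrt n\,(\Lambda\lambda^{jd})^{1/4}\big\rceil$$

entries outside the pilot. By (8), inequality (3) applies with $\zeta_j=L_1^{-1}(\lambda^{jd}/\Lambda)^{1/4}$. The left side of (9) is thus at most $C\sum_j\sqrt{\zeta_j}\le CL_1^{-1/2}$. A large constant $L_1$ gives (9).

The $m_j$ grow geometrically, so the expected time is $O(\sum_jm_j)=O(\sqrt{n\Lambda})$. This is $o(N)$, so enough entries are available.

### 4.5 Sorted data

Here we approximate the statistic $U$ of all $N'=N-n_0$ points outside the pilot, without reading most of them. The number of these points in a cube is found in time $O(\log N)$, by binary search in the array and in the sorted pilot.

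Put $\zeta=(L_1\log N)^{-2}$. For large $N$, (8) and $\sqrt{n\Lambda}=O(N^\gamma)$ give $\sqrt{P(u_j)}/N'\le\zeta/n$. So $U$ satisfies (3). It remains to approximate

$$\widehat T=\sum_k|y_k|^2,\qquad y=a*\widehat\mu.$$

Call the union of the cubes on which $y_k$ depends its *window*. Let $N_k$ be the number of non-pilot points in the window. Put $s=\sqrt{n/\zeta}$, and mark each non-pilot point independently with probability $s/N'$. Window $k$ is *hit* if it contains a marked point, which happens with probability $\pi_k=1-(1-s/N')^{N_k}$. We use the estimator of [Horvitz and Thompson 1952],

$$\widetilde T=\sum_{k\ \mathrm{hit}}|y_k|^2/\pi_k.$$

**Lemma 4.5.** *For any fixed data, $\mathbb E\widetilde T=\widehat T$ and $\operatorname{Var}\widetilde T\le C_a\widehat T/s^2$.*

*Proof.* Empty windows have $y_k=0$, so $\widetilde T$ is unbiased. Terms with disjoint windows are independent, and each window meets at most $C_a$ others. Therefore

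$$\operatorname{Var}\widetilde T\le C_a\sum_{k:\,N_k>0}|y_k|^4\,\frac{1-\pi_k}{\pi_k}.$$

Put $z_k=sN_k/N'$. Then $|y_k|\le C_az_k/s$ and $(1-\pi_k)/\pi_k\le1/(e^{z_k}-1)\le2/z_k^2$. So the $k$th term is at most $C_a|y_k|^2/s^2$. □

The factor $s^{-2}$, in place of the usual $s^{-1}$, is the source of the square root in Theorem 3.1(a).

By (2), $\mathbb E\widehat T\le T+C/N'\le C(T+1/n)$. Lemma 4.5 then gives

$$\mathbb E|\widetilde T-\widehat T|\le C\sqrt{\zeta(T+1/n)/n}\le C\sqrt\zeta\,(T+1/n).$$

Substitute $\widetilde T$ for $\widehat T$ in (2), and multiply by $u_j^{-D}$ to obtain $\widehat Z_j$. By (3) and (8), the left side of (9) is at most $CJ\sqrt\zeta\le C/L_1$. A large constant $L_1$ gives (9).

The marked positions are generated by geometric skips. Each marked point lies in $O(1)$ windows, and each window needs $O(1)$ counts. The expected time is $O((J+1)s\log N)=O(\sqrt n\log^3N)$.

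### 4.6 Regrouping the increments

The algorithm outputs the grid point $\widehat h=h_j$ that minimizes

$$\widehat A_j=V_n(h_j)+\sum_{l<j}\widehat Z_l.$$

This omits the unknown constant $B(g)$, which does not affect the minimizer.

By (9) and Markov's inequality, $\sum_l|\widehat Z_l-Z_l|/A_n(h_l)\le\eta$ with probability at least $1-\delta/4$. For $i\le l\le j$, monotonicity of $B$ and $V_n$ gives $A_n(h_l)\le A_n(h_i)+A_n(h_j)$. With (7) we obtain, for all $i<j$ simultaneously,

$$\big|(\widehat A_j-\widehat A_i)-(A_n(h_j)-A_n(h_i))\big|\le2\eta\,\big(A_n(h_i)+A_n(h_j)\big).$$

Apply this to $\widehat h$ and the best grid point. Rounding a bandwidth down to the grid multiplies $A_n$ by at most $\lambda^D\le1+\eta$. Hence

$$A_n(\widehat h)\le\frac{(1+2\eta)(1+\eta)}{1-2\eta}\min_{[g,\bar g]}A_n\le(1+7\eta)\min_{[g,\bar g]}A_n.\tag{10}$$

Stop the algorithm, with an arbitrary output, if it exceeds $4/\delta$ times the bound on its expected time. The time bounds then hold in the worst case. Both (4) and (10) hold with probability at least $1-\delta$.

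### 4.7 Error bounds and choice of the parameters

We now prove the upper bounds in Theorem 3.1. For $1\le\beta\le N^{4/(D+4)}$ and a constant $L\ge1$, run the algorithm with

$$n=n_\beta,\qquad\Lambda=\max(1,Ln_\beta w_\beta^d).$$

Then $\sqrt{n\Lambda}=O(\sqrt{n_\beta}+n_\beta w_\beta^{d/2})=O(N^\gamma)$. By (4) and Lemma 2.1,

$$V_N(\bar g)\le\frac{CR}N\Big(\frac n\Lambda\Big)^{D/d}\le\frac CL\,\beta RN^{-4/(D+4)}\le\frac CL\,\beta A_N^*,\tag{11}$$

where $C$ depends only on $d,r,\delta$.

*Factors near one.* Take $\beta=1$, so that $n=N$. Choose $L$ so that $V_N(\bar g)\le\eta A_N^*$. For $h\ge\bar g$ we then have $A_N(\bar g)\le A_N(h)+\eta A_N^*$. Lemma 4.1 and (10) give

$$A_N(\widehat h)\le(1+7\eta)(1+\eta)A_N^*.$$

By Lemma 2.1(3), $\widehat h$ is $(1+\epsilon)$-good when $\eta$ is small and $N$ is large.

*Large factors.* Take $\eta=1/10$ and $L=1$. Lemma 2.1(1) and the definition of $n_\beta$ give $A_n(\beta^{1/4}h)\le\beta A_N(h)$ for every $h$. By Lemma 4.1 there is therefore an $h\ge g$ with $A_n(h)\le2\beta A_N^*$.

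If $h\le\bar g$, then (10) gives $A_N(\widehat h)\le A_n(\widehat h)\le4\beta A_N^*$. If $h>\bar g$, then $B(\widehat h)\le B(\bar g)\le2\beta A_N^*$. In that case (10) and (11) also give

$$V_N(\widehat h)\le\frac nNA_n(\widehat h)\le2B(\bar g)+2V_N(\bar g)\le C\beta A_N^*.$$

So $\widehat h$ is $C_1\beta$-good for a constant $C_1\ge1$.

Use $\beta=\alpha/C_1$ when $\alpha\ge C_1$, and the first construction otherwise. Replacing $\alpha$ by a constant multiple changes $n_\alpha$ and $w_\alpha$ by constant factors. The running times of §§ 4.4 and 4.5 are thus the claimed ones. □

## 5. LOWER BOUNDS

Write $n=n_\alpha$ and $w=w_\alpha$. Fix a compactly supported $C^\infty$ density $p_0$ that equals a constant $c_0>0$ on $[0,1]^d$. For this density $B(h)\le Ch^4$, so $A_N^*\le CN^{-4/(D+4)}$. Comparing with $V_N(h)$ gives a constant $c_1\in(0,1]$ such that

$$\text{every }\alpha\text{-good bandwidth for }p_0\text{ is at least }c_1w.\tag{12}$$

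We shall hide in $p_0$ a feature that forces a smaller bandwidth. We use repeatedly that $\sqrt{B(h)}$ is a seminorm of $p$.

**Lemma 5.1.** *Suppose that for some $v>0$ and $y\ge1$ a density in $\mathcal F$ satisfies*

$$B(v)\ge c\,yV_N(v),\qquad B(h)\le C\,yV_N(v)(h/v)^4\quad\text{for all }h.\tag{13}$$

*Then $\mathrm{MISE}(h)\ge c'y^{4/(D+4)}\inf_{h'}\mathrm{MISE}(h')$ for all $h\ge v$, where $c'=c/(C+1)$.*

*Proof.* For $h\ge v$ we have $\mathrm{MISE}(h)\ge B(v)$. At $h'=vy^{-1/(D+4)}$ we have $A_N(h')\le(C+1)y^{D/(D+4)}V_N(v)$. □

In §§ 5.1 and 5.2 the constants in (13) will depend only on $d$ and $r$. We take $y=C_2\alpha^{(D+4)/4}=C_2N/n$, with $C_2$ so large that (13) excludes every $h\ge v$ from being $\alpha$-good. Fix also a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$.

### 5.1 A hidden spike

We prove the bound $\Omega(\sqrt n)$ in both models.

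If $N<y$, then $n$ is bounded, and we need only show that one read is necessary. A selector that reads nothing has a fixed output distribution. By (12) and scaling, it fails on a sufficiently wide dilation of $p_0$.

Otherwise let $u\le1$ be the smallest dyadic number with $Nu^{2d}\ge y$. For each of the $u^{-d}$ dyadic cubes $Q\subset[0,1)^d$ of side $u$, with lower corner $x_Q$, define the density

$$p_Q(x)=p_0(x)-c_0\,\chi\Big(\frac{x-x_Q}u\Big)+c_0\Big(\frac uv\Big)^d\chi\Big(\frac{x-x_Q}v\Big).$$

The last term has integrated squared bias $c_0^2u^{2d}v^{-D}B_\chi(h/v)$, where $B_\chi$ is that of $\chi$. Moreover $u^{2d}v^{-D}\asymp yV_N(v)$. The first two terms have integrated squared bias at most $C(u)h^4$. So (13) holds once $v<\min(u,c_1w)$ is small enough, and all $\alpha$-good bandwidths for $p_Q$ lie below $c_1w$.

Couple the samples as follows. Start with a sample from $p_0$. Replace each point $x\in Q$, with probability $\chi((x-x_Q)/u)$, by a fresh draw from the normalized spike. The result is a sample from $p_Q$. No point enters or leaves $Q$, and $Q$ is an interval of the order. In either model, the two arrays therefore agree at every position that holds a point outside $Q$.

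Suppose a selector reads at most $m$ entries. Under $p_0$ it sees points from at most $m$ cubes, so some cube $Q$ is seen with probability at most $mu^d$. If it does not see $Q$, its runs on the two arrays coincide. Hence

$$\tfrac23\le\Pr\nolimits_{p_0}[\widehat h\ge c_1w]\le\Pr\nolimits_{p_Q}[\widehat h\ge c_1w]+mu^d\le\tfrac13+mu^d.$$

Thus $m\ge u^{-d}/3\ge c\sqrt n$. This completes the proof of Theorem 3.1(a). □

### 5.2 Hidden oscillations

For unsorted data it remains to prove the bound $\Omega(nw^{d/2})$. We may assume that $nw^d$ exceeds a large constant, since otherwise § 5.1 suffices. We use the random sign construction of [Ingster 1987; Bickel and Ritov 1988], which is also the approach of [Hall and Marron 1991].

Let $v$ be the dyadic number in $(c_1w/2,c_1w]$, and let $\psi=\partial_1\chi/\|\partial_1\chi\|$. For signs $\sigma_k$ indexed by the $v^{-d}$ cubes of side $v$ in $[0,1)^d$, put

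$$p_\sigma=p_0+G,\qquad G(x)=b\sum_k\sigma_k\psi(x/v-k),\qquad b^2=\frac y{Nv^d}.$$

Since $\int\psi=0$ and $b^2\le C/(nw^d)$ is small, $p_\sigma$ is a density.

We check (13). We have $\|G\|=b$, and $G$ is the derivative in the first coordinate of a function of norm at most $Cbv$. So at least half of $\|G\|^2$ lies at frequencies $|t|\ge c/v$. Consequently

$$B_G(v)\ge cb^2v^{-2r},\qquad B_G(h)\le h^4\|\nabla^{r+2}G\|^2\le Cb^2v^{-2r}(h/v)^4.$$

Here $b^2v^{-2r}\asymp yV_N(v)$. Since $v\le N^{-1/(D+4)}$, the integrated squared bias of $p_0$ is at most $CV_N(v)(h/v)^4$. For large $C_2$ this gives (13) for every $\sigma$.

The entries read from an unsorted array are independent draws, even when their positions are chosen adaptively. An $\alpha$-selector with $m$ reads must therefore distinguish $p_0^{\otimes m}$ from the uniform mixture of the $p_\sigma^{\otimes m}$. Their total variation distance is then at least $1/3$, so their likelihood ratio $\mathcal L$ satisfies $\mathbb E_{p_0}\mathcal L^2\ge13/9$. On the other hand, with independent uniform $\sigma,\sigma'$,

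$$\mathbb E_{p_0}\mathcal L^2=\mathbb E\Big(1+\frac{b^2v^d}{c_0}\sum_k\sigma_k\sigma'_k\Big)^m\le\cosh\Big(\frac{mb^2v^d}{c_0}\Big)^{v^{-d}}\le\exp\Big(\frac{m^2b^4v^d}{2c_0^2}\Big).\tag{14}$$

Hence $m\ge cb^{-2}v^{-d/2}=cNv^{d/2}/y\ge cnw^{d/2}$. This completes the proof of Theorem 3.1(b). □

### 5.3 A single fixed density

We prove Theorem 3.2. If $m_N/N^\gamma\to\infty$, apply Theorem 3.1(b) with $\alpha=1+\epsilon$, letting $\epsilon$ and $\delta$ tend to zero slowly enough.

Conversely, suppose that $m_N\le CN^\gamma$ for infinitely many $N$, and that the ratio tends to one at every $p\in\mathcal F$. We consider only these $N$. We construct smooth densities $p_1,p_2,\dots$ that equal $p_0$ outside the unit cube and exceed $c_0/2$ on it.

Given $p_{i-1}$, repeat § 5.2 with $p_{i-1}$ as base and with $w=w_2$. The constants may now depend on $p_{i-1}$. By assumption and (12), $\Pr_{p_{i-1}}[\widehat h<v]\to0$. Choose the constant $y$ so large that $B(v)>iA_N^*$ under every $p_\sigma$, as the proof of Lemma 5.1 allows.

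Now $v\asymp N^{-1/(D+4)}$ and $b\asymp v^{r+2}$, so $p_\sigma\to p_{i-1}$ in $C^{r+1}$, uniformly in $\sigma$. The final bound in (14) holds with $c_0/2$ in place of $c_0$. It stays bounded because $m_N^2b^4v^d\asymp m_N^2N^{-2\gamma}$. By the Cauchy–Schwarz inequality, the mixture probability of $\{\widehat h<v\}$ also tends to zero.

We can therefore choose an arbitrarily large $N_i$, with its scale $v_i$, and a density $p_i=p_\sigma$ such that at sample size $N_i$

$$\Pr[\widehat h\ge v_i]>\tfrac12,\qquad B(v_i)>iA_{N_i}^*.\tag{15}$$

Both inequalities survive any sufficiently small $C^{r+1}$ change of the density within the unit cube. Indeed, the law of the sample is continuous in total variation, and $B(h)$ is continuous uniformly in $h$. Choose each step so small that the $p_i$ converge in $C^{r+1}$ and the limit satisfies (15) for every $i$.

The limit is a compactly supported $C^{r+1}$ density. At this density the ratio exceeds $i$ with probability greater than $1/2$ at sample size $N_i$, a contradiction. □

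## 6. FAST EVALUATION OF THE ESTIMATE

We prove Theorem 3.3 by computing a binned estimate only where it is requested. Put $\tau_1=c_2/\sqrt{\log N}$, with $c_2$ small. Given $h$, take the dyadic $u$ with $\tau=u/h\in(\tau_1/2,\tau_1]$. Let $\widehat\mu$ be the cube frequencies of the whole sample at side $u$. Define $\widetilde p_h^{(r)}$ in three steps.

1. Let $a_k$ be proportional to $\kappa(\tau k)$ for $|k|_\infty\le\tau^{-2}$ and zero otherwise, with $\sum_k a_k=1$. Assign the value $u^{-d}(a*\widehat\mu)_k$ to the center of cube $k$.
2. Form all $r$-fold central difference quotients of these values.
3. Interpolate multilinearly.

One evaluation needs $O(\tau^{-2d})=O(\log^dN)$ counts, and hence time $O(\log^{d+1}N)$.

The construction is linear in the empirical measure, so

$$\widetilde p_h^{(r)}(x)-\widehat p_h^{(r)}(x)=\frac1N\sum_i\Delta(x,x_i)$$

for a kernel $\Delta$. This kernel has two properties. The first is

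$$|\Delta(x,y)|\le C\tau h^{-d-r}e^{-|x-y|^2/4h^2}.\tag{16}$$

To see this, note that the normalizing sum $\sum_{|k|_\infty\le\tau^{-2}}\tau^dK_1(\tau k)$ is $1+O(\tau)$. Apart from this factor and the truncation, a point $y$ contributes, in each component, an average of $\nabla^rK_h$ over arguments within $O(\tau h)$ of $x-y$. The truncation matters only where $|x-y|\ge h/(2\tau)$, and there the Gaussian decay absorbs any power of $\tau$.

The second property is that $\int\Delta(x,y)f(y)\,dy=0$ for every polynomial $f$ of degree at most $r+1$. Symmetric averaging changes such an $f$ by a polynomial of degree at most $r-1$. The central differences then return $\nabla^rf$ exactly. This function is affine, so both interpolation and convolution with $K_h$ preserve it.

Write $\Delta f=\int\Delta(\cdot,y)f(y)\,dy$. Split $p=p_{\rm lo}+p_{\rm hi}$ at frequency $|t|=1/h$. By (16) and Young's inequality,

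$$\|\Delta p_{\rm hi}\|\le C\tau h^{-r}\|p_{\rm hi}\|\le C\tau\|\nabla^rp_{\rm hi}\|.$$

Expand $p_{\rm lo}$ about $x$ to degree $r+1$, with integral remainder. The two properties and Minkowski's inequality give $\|\Delta p_{\rm lo}\|\le C\tau h^2\|\nabla^{r+2}p_{\rm lo}\|$. By Lemma 2.1(1), $\|\Delta p\|^2\le C\tau^2B(h)$. Also $\|\Delta(\cdot,y)\|^2\le C\tau^2h^{-D}$ for every $y$.

Run the selector of § 4 with $n=N$, and condition on its pilot, which fixes the grid. The points outside the pilot contribute mean $(N'/N)\Delta p$ and integrated variance at most $C\tau^2V_N(h)$. The $O(\sqrt N)$ pilot points contribute a function of norm at most $C\tau\sqrt{V_N(h)}$. So at each grid point

$$\mathbb E\|\widetilde p^{(r)}_{h_j}-\widehat p^{(r)}_{h_j}\|^2\le C\tau_1^2A_N(h_j).$$

There are $O(\log N)$ grid points. Given $\epsilon'>0$, Markov's inequality and a small $c_2$ make all these squared distances at most $\epsilon'A_N(h_j)$, with probability at least $1-\delta/3$. In particular this holds at $\widehat h$.

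Run the selector so that $A_N(\widehat h)\le(1+\epsilon')A_N^*$ with probability at least $1-\delta/3$. By Lemma 8.1 below, $|\mathrm{ISE}(h)/A_N(h)-1|\le\epsilon'$ for all $h$, with probability at least $1-\delta/3$. For small $\epsilon'$, the triangle inequality now proves the theorem with $\widetilde p^{(r)}=\widetilde p^{(r)}_{\widehat h}$. □

## 7. CONCLUSIONS

For Gaussian kernel estimates with a scalar bandwidth, square integrability alone allows a nearly optimal bandwidth to be found from a vanishing fraction of an i.i.d. sample. On sorted data the cost is $\sqrt N$ up to logarithms, in every fixed dimension and for every fixed derivative order. On unsorted data it is $\Theta(N^{1-d/(2d+4r+8)})$. The two costs reflect two obstructions: a single narrow spike, and faint oscillations spread over the support.

We have not optimized the dependence on $\epsilon$, $\delta$ and $d$, and we make no claim about speed at practical sample sizes. It remains open whether the factor $\log^3N$ can be removed.

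## 8. APPENDIX: FROM MISE TO THE REALIZED ERROR

Approximations of ISE by MISE go back to [Stone 1984; Marron and Härdle 1986]. We need a form that is uniform over $\mathcal F$.

**Lemma 8.1.** *For every $\eta>0$, as $N\to\infty$,*

$$\sup_{p\in\mathcal F}\Pr\Big[\sup_{h>0}\big|\mathrm{ISE}(h)/A_N(h)-1\big|>\eta\Big]\to0.$$

*Proof.* Put $G_h=\nabla^rK_h$, $\ \xi_i=G_h(\cdot-x_i)-G_h*p$ and $b_h=G_h*p-\nabla^rp$. Let $\bar\xi$ be the average of the $\xi_i$, and let $Y(h)=\|\bar\xi\|^2$. Then

$$\mathrm{ISE}(h)=B(h)+2\langle\bar\xi,b_h\rangle+Y(h).$$

Let $\rho=\|p\|h^{-2r-d/2}/N$. The Cauchy–Schwarz and Young inequalities give

$$\mathbb E\langle\bar\xi,b_h\rangle^2\le N^{-1}\|p\|\,\|G_h\|_{4/3}^2\,B(h)\le C\rho B(h).$$

Next expand $Y=N^{-2}\sum_{i,j}\langle\xi_i,\xi_j\rangle$. The diagonal part is $V_N(h)+O(\rho)$, because

$$\big|\|\xi_i\|^2-\|G_h\|^2\big|\le3\|G_h\|\,\|G_h*p\|\le CN\rho.$$

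The terms with $i<j$ are centered and uncorrelated. Each is the degenerate projection of $\Gamma(x_i-x_j)$, where $\Gamma$ is the autocorrelation of $G_h$. The density of $x_i-x_j$ is at most $\|p\|^2$, so each has second moment at most $\|p\|^2\|\Gamma\|^2\le CN^2\rho^2$. Hence $\mathbb E|Y-V_N|\le C\rho$.

Put $z=Rh^D$ and $z_0=N^{-D/(D+4)}$. Lemma 2.1(2) gives

$$\rho/A_N(h)\le Cz^{d/(2D)}\min(1,z_0/z).$$

Fix $\lambda=2^{1/q}$. The sum of $\sqrt{\rho/A_N}$ over the grid $h\in\lambda^{\mathbf Z}$ is at most $C_qz_0^{d/(4D)}$, which tends to zero. By Markov's inequality, $|\mathrm{ISE}-A_N|/A_N$ and $|Y-V_N|/A_N$ tend to zero in probability, uniformly over the grid and over $p$.

Finally let $h$ be a grid point and $h\le h'\le\lambda h$. Then

$$0\le\kappa(ht)-\kappa(h't)\le C(\lambda-1)\min\{1-\kappa(ht),\ \kappa(ht/2)\}.$$

Since $h/2$ is also a grid point, with probability tending to one we have, for all such $h$ and $h'$,

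$$\|\widehat p^{(r)}_h-\widehat p^{(r)}_{h'}\|\le C(\lambda-1)\big(\sqrt{B(h)}+\sqrt{Y(h/2)}\big)\le C(\lambda-1)\sqrt{A_N(h)}.$$

Here $C$ does not depend on $q$. Also $\lambda^{-D}\le A_N(h')/A_N(h)\le\lambda^4$. Taking $q$ large completes the proof. □
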